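# Exact Assumptions for the Convergence of General-Sum Multiagent Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu and Wellman (1998) claimed that their Nash Q-learning algorithm converges if every matrix game met during learning has a globally optimal equilibrium or a saddle point. Bowling (2000) refuted their contraction lemma, recovered the theorem under a stronger assumption, and left the original claim open. We show that the claim is false for every discount factor: in a seven-state game the algorithm almost surely has no limit. We then determine which assumptions on the matrix games make the theorem true. Each assumption has a critical discount factor, below which learning converges and above which it can fail. A geometric condition decides whether this factor is one. Finally, for any number of players, we classify the player-symmetric conditions on the equilibrium alone that guarantee convergence from all initial values and under every equilibrium selection.

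## 1. Introduction

An agent that learns alongside other agents cannot judge its policy in isolation. Stochastic games (Shapley, 1953) model this situation, and their Nash equilibria give learning a target. Minimax-Q (Littman, 1994) reaches that target in zero-sum games. Hu and Wellman (1998) extended it to general-sum games, with an algorithm now called Nash-Q.

The guarantee for Nash-Q is narrow. Bowling (2000) found a missing case in the original proof and excluded it by a stronger assumption. Three questions remain. Is the original theorem true, perhaps by way of another norm? How far can the stronger assumption be relaxed? And when can convergence be promised without assuming anything about the values that learning will produce?

We answer all three for the unmodified algorithm. Section 2 fixes notation, and Section 3 reviews the algorithm and earlier results. Section 4 gives the counterexample, the exact replacement for Bowling's assumption, and the classification of conditions on the equilibrium alone. Section 5 discusses consequences and limits.

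## 2. Stochastic Game Framework

There are $n\ge2$ players and finitely many states. Each player has a finite action set, which may depend on the state. Joint action $a$ in state $s$ pays the vector $R(s,a)\in\mathbb R^n$ and leads to $s'$ with probability $T(s,a,s')$. The discount factor is $\gamma\in(0,1)$. Superscripts denote players, $e_k$ is the $k$th coordinate vector, and $\mathbf 1=(1,\dots,1)$.

**Matrix Games.** A matrix game $A$ assigns a payoff vector $A(a)$ to each joint action. A *solved game* is a pair $(A,u)$ in which $u$ is the payoff vector of a mixed Nash equilibrium of $A$. Limits of solved games are solved games. To *translate* $(A,u)$ is to add one vector to $u$ and to every entry of $A$.

Let $m^k(A)$ be player $k$'s minimax value: the minimum, over independent mixed strategies of the others, of $k$'s best-response payoff. Every solved game has $u^k\ge m^k(A)$.

**Nash Equilibria.** By an *equilibrium* of the stochastic game we mean a pair $(Q_*,V_*)$ such that each $(Q_*(s),V_*(s))$ is a solved game and

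$$Q_*(s,a)=R(s,a)+\gamma\sum_{s'}T(s,a,s')V_*(s').$$

These are the values of the stationary policies that form a Nash equilibrium from every state. One always exists (Fink, 1964; Filar & Vrieze, 1997).

**Averaging.** We use one elementary fact twice.

**Lemma 1** *Let $\alpha_t\in[0,1]$, $\sum\alpha_t=\infty$, and $x_{t+1}\ge(1-\alpha_t)x_t+\alpha_tg_t$. Suppose that for each $\delta>0$ we have $\sum_{t=p}^q\alpha_t(g_t-c)\ge-\delta$ whenever $q\ge p$ and $p$ is large enough. Then $\liminf x_t\ge c$.*

*Proof.* Unrolling the recursion gives

$$x_{q+1}-c\ge(x_p-c)\prod_{t=p}^q(1-\alpha_t)+\sum_{t=p}^q\theta_t\alpha_t(g_t-c),\qquad\theta_t=\prod_{j=t+1}^q(1-\alpha_j).$$

The first term vanishes as $q\to\infty$. The $\theta_t$ are nonnegative and increase to $\theta_q=1$. So the second term is a convex combination of the sums $\sum_{t=r}^q\alpha_t(g_t-c)$ with $p\le r\le q$, each of which is at least $-\delta$. ∎

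## 3. Q-Learning for General-Sum Games

Nash-Q starts from a table $Q_0$. At time $t$ it selects an equilibrium of each matrix game $Q_t(s)$, with payoff $V_t(s)$. It tries a pair $(s_t,a_t)$, observes $s'_t\sim T(s_t,a_t,\cdot)$, and changes one entry:

$$Q_{t+1}(s_t,a_t)=(1-\alpha_t)Q_t(s_t,a_t)+\alpha_t\big(R(s_t,a_t)+\gamma V_t(s'_t)\big).$$

The selection, the pair, and the rate $\alpha_t\in[0,1]$ may be randomized and may depend on the past. They are fixed before $s'_t$ is drawn. Restarts are allowed. We call the process a *run* if, almost surely, the rates used on each pair have infinite sum and finite sum of squares. Runs are bounded, because $V_t(s)$ is an average of the entries of $Q_t(s)$.

**Theorem 1** *(claimed by Hu & Wellman, 1998) In a two-player game, a run that satisfies Assumption 1 converges to equilibrium $Q$ values.*

**Assumption 1** *For all $t$ and $s$, the selected equilibrium of $Q_t(s)$ has one of two properties.*

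1. *(Global optimum.) It gives each player that player's largest payoff.*
2. *(Saddle point.) No deviation by one player lowers the payoff of the other.*

Bowling (2000) showed that the backup need not be a max-norm contraction under Assumption 1. He established the theorem under the following assumption.

**Assumption 2** *One and the same property holds for all the games $Q_t(s)$ and $Q_*(s)$.*

Hu and Wellman (2003) adopted this correction, and it remains the standard guarantee. Statements that let the properties mix also continue to appear (e.g., Medhin et al., 2023).

Most other guarantees change the algorithm. Szepesvári and Littman (1999) treat backups that are non-expansions. Friend-or-Foe Q-learning (Littman, 2001) is told in advance whether to use max or minimax. Coco-Q (Sodomka et al., 2013) learns a value with side payments, and its proof treats the sum and the difference of the payoffs separately. Chen et al. (2026) prove local convergence to approximate equilibria for a two-timescale method, and note how little is known about Nash-Q outside the two properties.

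The closest negative result is that of Zinkevich et al. (2005), who show that value iteration can cycle in turn-based games whose only stationary equilibrium is mixed. Our counterexample is a game of that kind. It needs a separate argument, since decaying rates can average a cycle away.

## 4. Counterexample and Exact Assumptions

We first refute Theorem 1, and then characterize the assumptions that repair it.

### 4.1 Counterexample

Suppose one player has two actions and the other has one. A pure equilibrium gives the mover its largest payoff. It gives the other player either the larger or the smaller of that player's two payoffs. The equilibrium is a global optimum in the first case and a saddle point in the second. So *every* pure equilibrium of such a game satisfies Assumption 1.

Our game has a ring of states $1,\dots,6$, numbered modulo 6, and a terminal state with zero reward. Player 1 moves in the odd states and player 2 in the even ones. The action *stop* pays nothing and terminates. The action *pass* leads from $i$ to $i+1$, paying $r_i$ to the mover and $h_i/\gamma$ to the other player. Table 1 lists these numbers.

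*Table 1.* Rewards in the ring game, where $0<\eta<1/10$.

| State $i$ | $1$ | $2,3,4,5$ | $6$ |
|---|---|---|---|
| $r_i$ | $-1-\eta$ | $-1-\eta$ | $1-\eta$ |
| $h_i$ | $-4$ | $2$ | $2$ |

Learning starts from $Q_0=0$. Each episode begins in a uniformly random ring state, and actions are uniformly random. The $N$th update of an entry uses the rate $N^{-\omega}$, where $1/2<\omega\le1$.

**Theorem 2** *Fix any $\gamma$ and $\omega$. For all but countably many $\eta$, the following hold.*

1. *The ring game has a unique stationary equilibrium.*
2. *Every $Q_t(s)$ satisfies Assumption 1, and either is identically zero or has a unique equilibrium.*
3. *Almost surely $Q_t$ has no limit, and $\liminf\|Q_t-Q_*\|_\infty\ge1/120$.*

*Proof.* The entries for stopping and for the terminal state are always zero. Let $x_i$ be the mover's entry for passing at $i$, and let $y_i$ be $\gamma$ times the other player's entry. If the mover at $i+1$ passes with optimal probability $\sigma_{i+1}$, the backup targets for $x_i$ and $y_i$ are

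$$X_i=r_i+\sigma_{i+1}y_{i+1},\qquad Y_i=h_i+\gamma^2\sigma_{i+1}x_{i+1}=h_i+\gamma^2x_{i+1}^+.\tag{1}$$

**The Equilibrium.** In equilibrium $x_i=X_i$ and $y_i=Y_i$. Thus $y_i\ge2$ for $i\ge2$. Also

$$x_6^+\le1+y_1^+,\qquad x_4^+\le1+x_6^+,\qquad x_2^+\le1+x_4^+.$$

Hence $y_1\le-1+\gamma^2y_1^+$, which forces $y_1\le-1$.

Suppose $\sigma_{i+1}\in\{0,1\}$. Then (1) gives $\sigma_i=\sigma_{i+1}$ if $i\le5$, and $\sigma_6=1-\sigma_1$ if $i=6$. One trip around the ring yields a contradiction. So every mover mixes, which determines $x_i=0$, $y_i=h_i$, and $\sigma_{i+1}=-r_i/h_{i+1}$.

**Ties.** Fix a finite sequence of observations and of choices $\sigma_i\in\{0,1\}$. By (1) and induction, every $x_i$ and $y_i$ is an affine function of $\eta$ with nonpositive slope. The slope of $x_i$ is negative once $x_i$ has been updated. There are countably many such sequences, so outside a countable set of $\eta$ no updated $x_i$ is ever zero. This proves part 2. From now on $\sigma_i=1$ if $x_i>0$, and $\sigma_i=0$ otherwise.

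**A Circulating Token.** Induction on time, using (1), gives

$$y_1\le0,\quad x_6\le1,\quad y_5\le3,\quad x_4\le2,\quad y_3\le4,\quad x_2\le3.$$

So $Y_1\le-1$ and $Y_i\ge2$ for $i\ge2$ at all times. Call state $i$ *ripe* when $|y_i|>|r_{i-1}|$. Almost surely each state becomes ripe and then stays ripe by a fixed margin. Let $b_i=\sigma_i$ if $i$ is ripe, and $b_i=0$ otherwise.

Arrange twelve bits in the cycle $\sigma_6,b_6,\sigma_5,b_5,\dots,\sigma_1,b_1$. The *input* of a bit is the bit before it, except that the input of $\sigma_6$ is $1-b_1$. By (1), $X_i\ge0$ when the input of $\sigma_i$ is 1, and $X_i\le0$ when it is 0. Regard an update at $i$ as acting first on $\sigma_i$ and then on $b_i$. Each of these bits either keeps its value or copies its input.

At the start, only $\sigma_6$ disagrees with its input. When a disagreeing bit flips, the disagreement moves to the next bit. So exactly one bit disagrees at all times. (Counting disagreements is a standard device for cyclic feedback systems; see Mallet-Paret & Smith, 1990.) Say the *token* is at $i$ if that bit is $\sigma_i$ or $b_i$. Call a pass made in the token's state a *hit*. The token moves only on a hit, and only from $i$ to $i-1$.

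Once all states are ripe, the $X_i$ are bounded away from zero. The rates have infinite sum, so the token never comes to rest, and each $x_i$ changes sign infinitely often. A limit of $Q_t$ would therefore have $x_i=0$ and $y_i=h_i$, and would equal $Q_*$. It remains to show that

$$W=\sum_i\big(|x_i|+|y_i-h_i|\big)\le12\,\|Q_t-Q_*\|_\infty$$

has lower limit at least $1/10$.

**Drift.** Consider a pass at $i$ with rate $\alpha$, after all states are ripe. Let $\chi=1$ for a hit and $\chi=0$ otherwise. The number $r_i+\sigma_{i+1}h_{i+1}$ has absolute value between $1-\eta$ and $3+\eta$, and it has the sign of $x_i$ exactly when $\chi=0$. So the new values satisfy

$$|x_i'|\ge(1-\alpha)|x_i|+\alpha\big(1-\eta-4\chi-|y_{i+1}-h_{i+1}|\big),$$

$$|y_i'-h_i|\ge(1-\alpha)|y_i-h_i|-\alpha|x_{i+1}|.$$

The four absolute values on the right are distinct terms of $W$. Therefore

$$W'\ge(1-\alpha)W+\alpha(1-\eta-4\chi).\tag{2}$$

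**Hits Are Rare.** Let episode $j$ contain $\ell_j$ passes and $H_j$ hits. The $\ell_j$ are independent geometric variables of mean 1. Given the earlier episodes and $\ell_j$, the forward distance $D$ from the starting state to the token is uniform on $\{0,\dots,5\}$. The first hit is pass number $D+1$, and later hits are at least five passes apart. At most $6\ell_j/5$ pairs $(D,r)$ with integer $r\ge0$ satisfy $D+5r<\ell_j$. Thus $H_j$ has conditional mean at most $\ell_j/5$, and

$$Z_j=\tfrac45\ell_j-4H_j$$

has nonnegative mean given the earlier episodes.

Put $\beta_j=(j/6)^{-\omega}$. By the strong law of large numbers, the passes of episode $j$ all have rate $\beta_j(1+o(1))$. Since $\eta<1/10$, the terms $\alpha(1-\eta-4\chi-\frac1{10})$ of that episode sum to at least $\beta_jZ_j$ for large $j$.

We have $|Z_j|\le4\ell_j$ and $\sum\beta_j^2<\infty$. So the martingale $\sum\beta_j(Z_j-\mathbb E[Z_j\mid\text{past}])$ converges almost surely. Also $\beta_j\ell_j\to0$ almost surely, so partial episodes are negligible. Lemma 1 now applies to (2) with $c=1/10$. ∎

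Asking for an equilibrium $Q_*$ that also satisfies Assumption 1 does not rescue the theorem. Add two states, one for each player to move in. In them, stopping terminates with no reward. Passing leads to the other new state, and pays $-1$ to the mover and $M$ to the other player. Redirect every stop on the ring to the first new state.

For large $M$, passing in the new states and stopping on the ring is a strict pure equilibrium, so it satisfies Assumption 1. But from $Q_0=0$, the new pass entries remain nonnegative multiples of $(-1,M)$, and the new states keep the value zero. The ring then oscillates exactly as before.

### 4.2 Weakened Assumptions

Assumption 2 compares a game met during learning with the equilibrium game at the same state. We now consider all assumptions of this form.

A *stage assumption* is a set $\mathcal H$ of ordered pairs $((A,u),(B,v))$ of solved games on common action sets. We make two requirements. Translating either game must preserve membership, since it changes no incentives. And $\mathcal H$ must contain all pairs of one-entry games, which occur in states where nobody has a choice.

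A run *obeys* $\mathcal H$ relative to $(Q_*,V_*)$ if, for each $s$, every limit point $(A,u)$ of $(Q_t(s),V_t(s))$ satisfies

$$\big((A,u),(Q_*(s),V_*(s))\big)\in\mathcal H.$$

If $\mathcal H$ is closed, it is enough that the iterates themselves are paired in this way for all large $t$.

**Theorem 3** *Every stage assumption $\mathcal H$ has a critical discount factor $\gamma_{\mathcal H}\in[0,1]$ with the following properties.*

1. *Let $\gamma<\gamma_{\mathcal H}$. For every stochastic game, equilibrium, and run, $Q_t\to Q_*$ almost surely on the event that the run obeys $\mathcal H$.*
2. *Let $\gamma_{\mathcal H}<\gamma<1$. Some stochastic game has equilibria $(Q,V)$ and $(Q_*,V_*)$ that are paired by $\mathcal H$ in every state, with $Q\ne Q_*$, and has a run with $(Q_t,V_t)=(Q,V)$ for all $t$.*
3. *$\gamma_{\mathcal H}=1$ if and only if Assumption 3 below holds.*

Let $E$ be a subspace of $\mathbb R^n$. Call a nonzero $w\in E$ *monotone on $E$* if

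$$w\cdot(u-v)\le\max_a\,w\cdot\big(A(a)-B(a)\big)\tag{3}$$

for every pair in $\mathcal H$ for which $u-v$ and all $A(a)-B(a)$ lie in $E$.

**Assumption 3** *For every subspace $E\ne\{0\}$, some finite nonempty family of vectors that are monotone on $E$ sums to zero.*

Inequality (3) says that solving the matrix game does not enlarge the error in the direction $w$. It is one-sided: $-w$ need not be monotone. It also does not require a matrix game to determine its value. Section 4.4 relies on both freedoms.

Few subspaces need to be examined. If $w$ is monotone on $E$, its orthogonal projection onto a subspace of $E$ is zero or monotone there. So a family that works for $E$ also works for each subspace of $E$ that is not orthogonal to the whole family. A family for $\mathbb R^n$ that spans $\mathbb R^n$ settles every case.

### 4.3 Proof of the Theorem

Call a nonempty compact set $K\subset\mathbb R^n$ *$\gamma$-self-generating* if every $d\in K$ equals $u-v$ for some pair in $\mathcal H$ with

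$$A(a)-B(a)\in\gamma\operatorname{conv}K\quad\text{for all }a.$$

Define $\gamma_{\mathcal H}$ as the infimum of the $\gamma\in(0,1)$ for which such a set $K\ne\{0\}$ exists. Put $\gamma_{\mathcal H}=1$ if there is none.

We borrow self-generation from Abreu et al. (1990), and apply it to errors instead of payoffs. The ball in part 3 adapts an argument of Fudenberg et al. (1994), and the use of subspaces parallels Fudenberg et al. (2007).

**Part 1.** Let $K$ be the set of limit points of $V_t(s)-V_*(s)$, taken over all $s$. It is nonempty and compact. Fix $(s,a)$ and consider the times at which it is updated. The target minus $Q_*(s,a)$ equals

$$\gamma\big(V_t(s'_t)-V_*(s'_t)\big)+\xi_t,\qquad\xi_t=\gamma V_*(s'_t)-\gamma\sum_{s'}T(s,a,s')V_*(s').$$

The $\xi_t$ are bounded martingale differences, so $\sum\alpha_t\xi_t$ converges almost surely. Work on the event that this holds for every pair.

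Take any $y\in\mathbb R^n$ and $c<\gamma\min_{d\in K}y\cdot d$. Eventually $\gamma\,y\cdot(V_t(s'_t)-V_*(s'_t))\ge c$. Lemma 1 gives $\liminf y\cdot(Q_t(s,a)-Q_*(s,a))\ge c$. Hence every limit point of $Q_t(s,a)-Q_*(s,a)$ lies in $\gamma\operatorname{conv}K$.

Given $d\in K$, choose a state $s$ and a subsequence along which $V_t(s)-V_*(s)\to d$ and $Q_t(s)$ converges. If the run obeys $\mathcal H$, the limit supplies the pair required for $d$. So $K$ is $\gamma$-self-generating. Since $\gamma<\gamma_{\mathcal H}$, we have $K=\{0\}$, and so $Q_t\to Q_*$.

**Part 2.** Choose $\lambda<\gamma$ and a $\lambda$-self-generating set $K\ne\{0\}$. Put $C=\operatorname{conv}K$. For each $d\in K$ fix a generating pair, and write $\Delta_d(a)\in\lambda C$ for its differences $A(a)-B(a)$. Let $\varepsilon=(\gamma-\lambda)/(1-\gamma)$.

Fix one difference $\Delta_{d_0}(a_0)$. Choose $p$ in the relative interior of $C$ with $\Delta_{d_0}(a_0)+\varepsilon p\ne0$. This is automatic if $C$ is a single nonzero point, and otherwise it excludes at most one $p$. The set

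$$C_0=\tfrac\lambda\gamma C+\big(1-\tfrac\lambda\gamma\big)p$$

is compact and lies in the relative interior of $C$. Our choice of $\varepsilon$ gives $\lambda C+\varepsilon p=\gamma(C_0+\varepsilon p)$.

Cover $C_0$ by finitely many simplices contained in $C$, and write their vertices as convex combinations of points of $K$. This gives a finite $F\subset K$ with $C_0\subset\operatorname{conv}F$, and we may add $d_0$ to $F$. So there are transition probabilities on $F$ with

$$\Delta_d(a)+\varepsilon p=\gamma\sum_{d'\in F}T(d,a,d')\,(d'+\varepsilon p).\tag{4}$$

Take $F$ as the set of states. Translate the two games that generate $d$, so that they become $(A_d,0)$ and $(B_d,-d-\varepsilon p)$. Then $A_d(a)-B_d(a)=\Delta_d(a)+\varepsilon p$. Set $R(d,a)=A_d(a)$.

Clearly $Q(d)=A_d$, $V=0$ is an equilibrium. By (4), so is $Q_*(d)=B_d$, $V_*(d)=-d-\varepsilon p$. They differ at $(d_0,a_0)$. A run that starts at $Q$ and selects the value $0$ never moves, because every target equals the current entry.

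**Part 3.** Suppose Assumption 3 holds, and let $K\neq\{0\}$ be $\gamma$-self-generating with $\gamma<1$. Let $E$ be the span of $K$. If $w$ is monotone on $E$, then (3) gives $\max_Kw\cdot d\le\gamma\max_Kw\cdot d$, so $w\cdot d\le0$ on $K$. If such vectors sum to zero, each is orthogonal to $K$. Each is then zero, a contradiction. Thus $\gamma_{\mathcal H}=1$.

Conversely, suppose Assumption 3 fails for $E$. The monotone unit vectors of $E$ form a compact set whose convex hull misses $0$. By separation, some $c\in E$ has $w\cdot c<-1$ for all of them. (If there are none, take $c=0$.) So the compact set

$$N=\{w\in E:\ |w|=1,\ w\cdot c\ge-1\}$$

contains no monotone vector. For each $w\in N$ there is then a pair in $\mathcal H$ whose vectors

$$z(a)=A(a)-B(a)-(u-v)\in E$$

all satisfy $w\cdot z(a)<0$. By compactness, finitely many pairs serve all of $N$, with uniform bounds $w\cdot z(a)\le-\delta<0$ and $|z(a)|\le M$. Put $\rho=M^2/\delta$ and

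$$K=\{0\}\cup\{\rho(c+w):w\in N\}.$$

The hull of $K$ contains the ball in $E$ with center $\rho c$ and radius $\rho$. To see this, maximize $y\cdot d$ over the ball for a unit $y\in E$. If $y\in N$, the maximizer $\rho(c+y)$ is in $K$. If $y\notin N$, the maximum is negative and is exceeded at $0\in K$. In particular $K\ne\{0\}$.

For $w\in N$, translate its pair so that $u-v=\rho(c+w)$. The $z(a)$ do not change, so

$$|A(a)-B(a)-\rho c|^2=|\rho w+z(a)|^2\le\rho^2-2\rho\delta+M^2=\rho^2-M^2.$$

All these differences lie in one strictly smaller concentric ball. That ball is contained in $\gamma\operatorname{conv}K$ for some $\gamma<1$. The point $0$ is generated by two equal one-entry games. So $K$ is $\gamma$-self-generating, and $\gamma_{\mathcal H}<1$. ∎

### 4.4 Assumptions on the Equilibrium Alone

Bowling observed that Assumption 2 restricts future $Q$ values, over which the learner has no guarantee. Theorem 3 tells us when such a restriction can be dropped.

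Let $\mathcal G$ be a set of solved games that contains the one-entry games and is closed under translation and under renaming the players. Say $\mathcal G$ *guarantees convergence* if the following holds for every discount factor: whenever a stochastic game has an equilibrium with all $(Q_*(s),V_*(s))\in\mathcal G$, every run converges to $Q_*$ almost surely. The initial table and the equilibrium selection are arbitrary.

**Theorem 4** *$\mathcal G$ guarantees convergence if and only if one of the following holds.*

1. *Every game $B$ in $\mathcal G$ satisfies $\sum_km^k(B)=\max_a\sum_kB^k(a)$.*
2. *In every game in $\mathcal G$, the players' payoffs agree up to constants, and some player has an action that yields the largest payoff whatever the others do.*

*Proof.* Let $\mathcal H$ pair each $(B,v)\in\mathcal G$ with every solved game $(A,u)$ on the same action sets. Every run obeys $\mathcal H$ relative to an equilibrium in $\mathcal G$. By Theorem 3, we must decide when $\mathcal H$ satisfies Assumption 3.

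**Sufficiency.** Two observations hold for all $(A,u)$.

- If $w\cdot v=\max_aw\cdot B(a)$, then (3) holds for $w$, because $u$ is an average of the $A(a)$.
- If $v^k=m^k(B)$, then (3) holds for $-e_k$, because $u^k\ge m^k(A)\ge m^k(B)+\min_a(A^k(a)-B^k(a))$.

In case 1, the inequalities $v^k\ge m^k(B)$ force $v^k=m^k(B)$ and $\mathbf 1\cdot v=\max_a\mathbf 1\cdot B(a)$. So $\mathbf 1,-e_1,\dots,-e_n$ are monotone on $\mathbb R^n$. They span $\mathbb R^n$ and sum to zero.

In case 2, $w\cdot B$ is constant for every $w\perp\mathbf 1$, so all nonzero such $w$ are monotone. This leaves only the line $\mathbb R\mathbf 1$. On it, $\mathbf 1$ is monotone by the first observation. The second observation, applied in each game to the player with the special action, shows that $-\mathbf 1$ is monotone too.

**Necessity.** Let $E$ be the span of all differences $B(a)-B(a')$ for games in $\mathcal G$. It is invariant under permuting coordinates, so it is $\{0\}$, $\mathbb R\mathbf 1$, $\mathbf 1^\perp$, or $\mathbb R^n$. If $E=\{0\}$, case 1 holds. Otherwise take a family for $E$ from Assumption 3. Note that $u-v\in E$ whenever all $A(a)-B(a)\in E$.

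Call $w\in E$ *exceptional* if it is a negative multiple of the projection of some $e_k$ onto $E$. We claim that a monotone $w$ that is not exceptional satisfies

$$w\cdot v=\max_aw\cdot B(a)\quad\text{for all }(B,v)\in\mathcal G.\tag{5}$$

Indeed, for each $k$ there is then a $c_k\in E$ with $c_k^k<0$ and $w\cdot c_k\le0$. Fix a joint action $a$. For each $k$, add a large multiple of $c_k$ to every entry of $B$ that differs from $a$ only in $k$'s action. In the new game $A$, the joint action $a$ is an equilibrium with payoff $B(a)$, and $w\cdot(A-B)\le0$. Now (3) gives $w\cdot B(a)\le w\cdot v$, which proves the claim.

If the whole family satisfied (5), summing would show that each $w\cdot B$ is constant. Each $w$ would be orthogonal to $E$, which is impossible. So some member is exceptional, say for player $k$. Its monotonicity says that

$$u^k\ge v^k\quad\text{whenever }A-B\text{ has entries in }E\text{ and }A^k\ge B^k.\tag{6}$$

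*Suppose $E$ is $\mathbf 1^\perp$ or $\mathbb R^n$.* If $E=\mathbf 1^\perp$ and $n=2$, case 1 is the minimax theorem. Otherwise, for each $j\ne k$ there is an $f_j\in E$ with $f_j^j=1$ and $f_j^k=0$. Let $\pi$ be a profile in which the others hold $k$ to $m^k(B)$ and $k$ best responds. Define

$$A(a)=B(a)-\sum_{j\ne k}B^j(a^j,\pi^{-j})\,f_j.$$

Then $A^k=B^k$, and each $j\ne k$ is indifferent among its actions against $\pi^{-j}$. So $\pi$ is an equilibrium of $A$, and (6) gives $v^k=m^k(B)$. By symmetry this holds for every player.

If $E=\mathbf 1^\perp$, the total payoff is constant and case 1 follows. If $E=\mathbb R^n$, the members of the family that are not exceptional sum to a nonzero vector $w\ge0$, which satisfies (5). Averaging over permutations shows that $\mathbf 1$ satisfies (5). Again case 1 follows.

*Suppose $E=\mathbb R\mathbf 1$.* Translate a given game so that all players have the payoff $b(a)$. The family contains a positive multiple of $\mathbf 1$, so (5) gives $v^k=\max b$.

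Suppose no action guarantees $\max b$, and let $\pi$ be the uniform profile. Then some $c<\max b$ exceeds every $b(a^j,\pi^{-j})$. The positive functions $p_j(a^j)=c-b(a^j,\pi^{-j})$ all have mean $\delta=c-b(\pi)$. Consider the game with common payoff

$$b(a)+\delta^{1-n}\prod_jp_j(a^j).$$

Every action earns exactly $c$ against $\pi$. So this game has an equilibrium worth $c<v^k$, although its payoffs exceed those of $B$. This contradicts (6), and case 2 holds. ∎

## 5. Discussion

We now compare these results with the earlier guarantee, and return to the question of other norms.

### 5.1 Applicability of the Theorem

Assumption 2 is a special case of Assumption 3. Under property 1, $u^k$ is the largest entry of $A^k$. Under property 2, it is $m^k(A)$. If both games of a pair have the same property, every $\pm e_k$ is therefore monotone. The property may differ from state to state, and it need hold only in the limit.

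Global optimality can be relaxed to efficiency. Fix $w\ne0$. Require that $w\cdot u=\max_aw\cdot A(a)$, that $w\cdot v=\max_aw\cdot B(a)$, and that the second maximum is attained at a single joint action $a_*$. Then $\pm w$ are monotone on $\mathbb R^n$. On $w^\perp$ we have $w\cdot A=w\cdot B$, so both equilibria play $a_*$. Hence $u-v=A(a_*)-B(a_*)$, and every direction is monotone there. Assumption 3 holds.

This covers games of conflicting interests, such as the battle of the sexes, which has neither property. No norm makes the backup a contraction on the whole class. Take $w=(1,1)$ and zero payoffs off the diagonal. The games with diagonals $(2+\epsilon,1),(1,2)$ and $(2,1),(1,2+\epsilon)$ are arbitrarily close, but their values are not.

Theorem 4 also reaches beyond zero-sum games. Start with a two-player zero-sum stochastic game and a stationary equilibrium. Change each player's rewards on the actions that player does not use, in any way that keeps $R^1+R^2\le0$. With the old continuation values, each player can still guarantee its old value in every matrix game. So those values remain an equilibrium, and case 1 holds. Nash-Q converges in the resulting general-sum game whatever matrix games it meets along the way.

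### 5.2 Other Norms

Bowling raised the possibility that a different norm might restore the contraction. For assumptions like his, the max norm already gives the exact threshold.

**Corollary 1** *Let $\mathcal H$ be closed and symmetric in its two games. Suppose it is preserved when one player's payoffs in both games are multiplied by a positive constant. Let $L\in[1,\infty]$ be the least constant such that*

$$|u^k-v^k|\le L\max_a|A^k(a)-B^k(a)|$$

*for all $k$ and all pairs in $\mathcal H$, with $L=\infty$ if no finite constant works. Then $\gamma_{\mathcal H}=1/L$.*

*Proof.* Suppose $\gamma L<1$. A $\gamma$-self-generating $K$ has $\max_K|d^k|\le\gamma L\max_K|d^k|$ for each $k$, so $K=\{0\}$.

Suppose $\gamma L>1$. Some pair has $\max_a|A^k(a)-B^k(a)|<\gamma|u^k-v^k|$. Rescale so that $|u^k-v^k|=1$, and use closedness to shrink the other players' payoffs to zero. This pair and its reverse show that $\{e_k,-e_k\}$ is $\gamma$-self-generating. ∎

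Assumption 1, imposed on both games, is of this kind. The $2\times1$ games with rows $(1,0),(0,1)$ and $(0,0),(1,1)$ give player 2 the same payoffs but different values. So $L=\infty$, and the critical discount factor is zero.

### 5.3 Remaining Limitations

Theorem 3 does not decide the boundary case $\gamma=\gamma_{\mathcal H}<1$. Like Bowling's theorem, it concerns convergence to the designated $Q_*$, and the failing run in its second part rests at a different equilibrium. We prove perpetual oscillation only for the game, exploration, and rates of Theorem 2. Finally, our characterizations cover conditions that are checked one state at a time. Conditions on the transition structure may give convergence for other reasons.

## 6. Conclusion

The original convergence theorem for Nash-Q is false at every discount factor, even with zero initial values, standard learning rates, and a unique equilibrium. An assumption on the matrix games repairs it for all discount factors exactly when it satisfies Assumption 3. At a given discount factor, an assumption that rules out a second equilibrium already forces convergence at every smaller factor. For the two families of Theorem 4, convergence needs no assumption on the games met during learning, and no other player-symmetric condition on the equilibrium's matrix games has that property.
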